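# On a short reformulation of PNS-problems as set covering problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fülöp, Imreh and Friedler showed that a weighted process network synthesis (PNS) problem can be solved as a set covering problem if its weights are nonnegative or its process graph has no circuit. We give a shorter proof which uses neither assumption. Every operating unit receives a rank, and the requirement that it lead to a product becomes a family of covering constraints. For any feasible PNS-problem with $l$ operating units and real weights, this gives a set covering problem with $l(l+1)$ variables whose optimal solutions yield exactly the optimal solution-structures. Under either of the original assumptions, we also recover the formulation with $2l$ variables, correcting its costs for negative weights.

## 1 Introduction

The combinatorial model of process network synthesis (PNS) goes back to Friedler, Tarjan, Huang and Fan [3]. Blázsik and Imreh [1] identified a subclass of weighted PNS-problems with the set covering problems. Fülöp, Imreh and Friedler [4] then proved that a PNS-problem can be solved as a set covering problem whenever its weights are nonnegative or its process graph has no circuit. The second case includes their layered $\mathrm{PNS}_{wk}$-problems. A later note [6] combines and completes the earlier results into an equivalence of PNS and set covering. Only the abstract and the opening of [6] were available to us, so our comparison is with the proof in [4].

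That proof starts from the conjunctive normal form of Brendel, Friedler and Fan [2]. This is only a relaxation, since it admits circuits of operating units which lead to no product. Most of the work goes into closing the gap. One argument treats graphs without circuits, a second treats positive weights by pruning an optimal solution, and the second is then extended to zero weights.

In this paper the gap does not arise. Instead of a truth value, each operating unit receives a rank, which may be thought of as its distance from the products. The resulting description of the solution-structures is exact, so no pruning and no distinction of cases is needed. The proof consists of a descent on the ranks (Section 3) and a count of the chosen variables (Section 4). It applies to every feasible problem with real weights, including those with both circuits and negative weights, which [4] does not cover. The price is $l(l+1)$ variables for $l$ operating units, instead of $2l$. So that nothing of [4] is lost, Section 5 also derives the smaller model under the assumptions made there. The main theorem does not depend on that section.

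The tools are known. Numbering vertices to exclude unwanted circuits goes back at least to Miller, Tucker and Zemlin [8]. Close relatives of our ranks are the level numberings of Janhunen [7] and the reachability clauses surveyed in [9, Section 3.2]. Turning clauses into covering constraints is standard [4, 10], and so is adding a large constant to the costs [4, 5]. Our contribution is to see that ranks replace the structural analysis of [4].

## 2 Notions and notations

Let $P\neq\emptyset$ and $R$ be disjoint finite sets of materials, the *products* and the *raw materials*. Let $O$ be a finite set of *operating units*. A unit is a pair $(\alpha,\beta)$ of finite nonempty sets of materials, its *inputs* and its *outputs*. The *process graph* has the units and their materials as vertices. It has an arc from each input to its unit, and from each unit to each of its outputs.

Consider a subgraph $(m,o)$, where $o\subseteq O$ and the set $m$ of materials contains all inputs and outputs of the units in $o$. It is a *solution-structure* if

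- (S1) $P\subseteq m$;
- (S2) a material of $m$ is raw if and only if it is the output of no unit in $o$;
- (S3) from every unit of $o$, a path in $(m,o)$ leads to a product;
- (S4) every material of $m$ is an input or an output of a unit in $o$.

Each unit has a real weight, and the *PNS-problem* asks for a solution-structure whose units have the least total weight. As in [4], we assume throughout that the problem is *feasible*, that is, a solution-structure exists.

By (S2), a unit with a raw output belongs to no solution-structure, so we discard such units. Let the remaining ones be $(\alpha_i,\beta_i)$, with weights $w_i$, for $i\in I=\{1,\dots,l\}$. Write $i\to h$, and call $h$ a *successor* of $i$, if $\beta_i\cap\alpha_h\ne\emptyset$. Call $i$ *final* if $\beta_i\cap P\neq\emptyset$.

By (S4), a solution-structure is determined by its set $T\subseteq I$ of units, and we identify it with $T$. Since no output is raw and $P\cap R=\emptyset$, axioms (S1) and (S2) together amount to (T1) below, while (S3) is (T2).

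- (T1) Every product, and every non-raw input of a unit of $T$, is an output of a unit of $T$.
- (T2) Every $i\in T$ starts a chain $i=i_1\to\dots\to i_k$ in $T$, with $k\ge1$, whose last unit is final.

With $w(T)=\sum_{i\in T}w_i$, the PNS-problem is therefore

$$\min\{w(T): T\subseteq I \text{ satisfies (T1) and (T2)}\}. \tag{1}$$

A *set covering problem* asks for the minimum of a linear function with positive coefficients in 0-1 variables, subject to constraints each of which requires a sum of distinct variables to be at least 1.

## 3 Ranks related to PNS

Let $D=\{1,\dots,l,\infty\}$. For $d\in D^I$, we call $d_i$ the *rank* of unit $i$, and put $T(d)=\{i\in I:d_i<\infty\}$. Consider the following condition.

- (R) For every non-final $i\in I$ and every $t\in\{1,\dots,l\}$, either $d_i>t$, or $d_h<t$ for some successor $h$ of $i$.

**Proposition 1.** *A set $T\subseteq I$ satisfies (T2) if and only if $T=T(d)$ for some $d\in D^I$ satisfying (R).*

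*Proof.* Suppose that $T$ satisfies (T2). For $i\in T$, let $d_i\le l$ be the number of units in a shortest chain in $T$ from $i$ to a final unit. Put $d_i=\infty$ for $i\notin T$. If $i$ is non-final and $d_i\le t$, then the second unit $h$ of its shortest chain has $d_h<d_i\le t$. Thus (R) holds.

Conversely, suppose that $d$ satisfies (R). Taking $t=d_i$, we see that every non-final $i\in T(d)$ has a successor of smaller rank, which therefore lies in $T(d)$. Ranks cannot decrease forever, so by repeating this step we reach a final unit. $\square$

## 4 Reformulation of a PNS-problem with weights as a set covering problem

Introduce a 0-1 variable $z_{it}$ for every $i\in I$ and $t\in D$. For $d\in D^I$, let $z(d)$ be the vector in which $z_{it}=1$ exactly when $d_i=t$. Put

$$c_{it}=\max(w_i,0)\quad\text{for } t<\infty,\qquad c_{i\infty}=\max(-w_i,0),$$

and choose any $L>\sum_{i\in I}|w_i|$. Our set covering problem is

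$$\min\ \sum_{i\in I}\sum_{t\in D}(L+c_{it})\,z_{it}, \tag{2}$$

$$\sum_{t\in D}z_{it}\ge1\qquad\text{for all } i\in I, \tag{3}$$

$$\sum_{h:\,X\in\beta_h}\ \sum_{s<\infty}z_{hs}\ge1\qquad\text{for all } X\in P, \tag{4}$$

$$z_{i\infty}+\sum_{h:\,X\in\beta_h}\ \sum_{s<\infty}z_{hs}\ge1\qquad\text{for all } i\in I,\ X\in\alpha_i\setminus R, \tag{5}$$

$$\sum_{s>t}z_{is}+\sum_{h:\,i\to h}\ \sum_{s<t}z_{hs}\ge1\qquad\text{for all non-final } i\in I,\ 1\le t\le l. \tag{6}$$

Here $s$ runs through $D$. The problem has $l(l+1)$ variables and at most $|P|+\sum_i|\alpha_i|+l(l+1)$ constraints.

The next statement holds for any finite set $D$ of ranks containing $\infty$.

**Proposition 2.** *Let (2) be minimized over the 0-1 vectors subject to (3) and any further constraints. If some $z(d)$ is feasible, then the optimal solutions are exactly those feasible vectors $z(d)$ for which $w(T(d))$ is least.*

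*Proof.* The value of (2) at $z(d)$ is $lL+\sum_i c_{i,d_i}$, and

$$\sum_{i\in I}c_{i,d_i}=w(T(d))+\sum_{i\in I}c_{i\infty},\qquad \sum_{i\in I}c_{i,d_i}\le\sum_{i\in I}|w_i|<L.$$

So this value differs from $w(T(d))$ by a constant, and it is less than $(l+1)L$. By (3), a feasible vector not of the form $z(d)$ has at least $l+1$ ones. It costs at least $(l+1)L$, and hence is not optimal. $\square$

**Theorem.** *For every feasible PNS-problem with real weights, each optimal solution of the set covering problem (2)–(6) has the form $z(d)$. The sets $T(d)$ obtained from these solutions are exactly the optimal solution-structures.*

*Proof.* For $z=z(d)$, constraint (3) holds, constraints (4) and (5) say that $T(d)$ satisfies (T1), and constraint (6) is (R). By Proposition 1, the sets $T(d)$ with $z(d)$ feasible are therefore exactly the solution-structures. Since there is at least one, Proposition 2 applies. $\square$

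In particular, the optimal solutions of PNS-problems with nonnegative weights, and of PNS-problems without circuits, can be obtained by set covering. This is the result of [4].

## 5 Special classes of PNS-problems with weights

For the two classes treated in [4], a single finite rank suffices. Take $D=\{1,\infty\}$, and replace (6) by

$$z_{i\infty}+\sum_{h:\,i\to h}z_{h1}\ge1\qquad\text{for all non-final } i\in I. \tag{7}$$

We call (2)–(5), (7) the *small problem*. It has $2l$ variables.

For $T\subseteq I$, let $\overline T$ be the set of units which start a chain in $T$ ending at a final unit. This pruning operation is taken from [4], and the proof below merges the arguments given there for the two classes.

**Proposition 3.** *Suppose that the PNS-problem is feasible, and that its weights are nonnegative or its process graph has no circuit. Then each optimal solution of the small problem has the form $z(d)$, and the resulting sets $\overline{T(d)}$ are exactly the optimal solution-structures. If the weights are positive or there is no circuit, then $z(d)\mapsto T(d)$ is a bijection between the optimal solutions of the two problems.*

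*Proof.* Call $T$ *admissible* if it satisfies (T1) and each of its non-final units has a successor in $T$. The map $z(d)\mapsto T(d)$ is a bijection from the feasible vectors $z(d)$ to the admissible sets. Every solution-structure is admissible. So by Proposition 2, the optimal solutions of the small problem correspond to the admissible sets of least weight.

Let $T$ be admissible. The set $\overline T$ satisfies (T2). It also satisfies (T1), because a unit of $T$ which outputs a product, or an input of a unit of $\overline T$, lies in $\overline T$. Each unit of $T\setminus\overline T$ is non-final and has a successor in $T\setminus\overline T$, so this set is empty if there is no circuit. Under either assumption, then, $\overline T$ is a solution-structure with $w(\overline T)\le w(T)$.

Hence the least weight of an admissible set is the optimum of (1), and $\overline T$ is optimal whenever $T$ has this weight. If the weights are positive, $w(\overline T)=w(T)$ forces $\overline T=T$. Finally, every optimal solution-structure is an admissible set of least weight and is unchanged by pruning. $\square$

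In the notation $z_i^+=z_{i1}$, $z_i^-=z_{i\infty}$, the constraints of the small problem are (13) and (15)–(17) of [4]. The remaining constraint there, (14), is $z_i^-\ge1$ for the units we discarded. These units can be kept, together with that constraint, since Proposition 2 permits any further constraints. For nonnegative weights, our objective function and our bound on $L$ also agree with those of [4]. In that case Proposition 2 contains Proposition 7 of [4], and Proposition 3 contains its Propositions 5 and 6. The case without circuits gives its Corollary 2.

For negative weights, Proposition 7 of [4] needs a correction. It gives $z_i^+$ the cost $w_i+L$ and $z_i^-$ the cost $L$, and requires only $L>\sum_i w_i$. Take $R=\{r\}$ and $P=\{p\}$, with units $(\{r\},\{x\})$ and $(\{x\},\{p\})$ of weights $4$ and $-2$, and let $L=3$. The only solution-structure uses both units and costs $8$. The cover $z_1^-=z_2^+=z_2^-=1$, $z_1^+=0$ costs $7$. With the costs (2) and $L>\sum_i|w_i|$, Proposition 2 shows that the conclusion holds for all real weights.

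The assumption on weights or circuits cannot be dropped from Proposition 3. With the same $R$ and $P$, take the units

$$(\{r\},\{p\}),\quad(\{x\},\{y\}),\quad(\{y\},\{x\}),\quad(\{x\},\{p\}),$$

of weights $0,-1,-1,1$. The admissible set of least weight is $\{1,2,3\}$, and pruning leaves $\{1\}$, of weight $0$. However, $\{2,3,4\}$ is a solution-structure of weight $-1$. The ranked problem (2)–(6) solves this instance as well.

## References

[1] Z. Blázsik and B. Imreh, A Note on Connection between PNS and Set Covering Problems, *Acta Cybernetica*, **12**, 1996, 309–312.

[2] M. H. Brendel, F. Friedler and L. T. Fan, Combinatorial Foundation for Logical Formulation in Process Network Synthesis, *Computers and Chemical Engineering*, **24**, 2000, 1859–1864.

[3] F. Friedler, K. Tarjan, Y. W. Huang and L. T. Fan, Graph-Theoretic Approach to Process Synthesis: Axioms and Theorems, *Chemical Engineering Science*, **47**(8), 1992, 1973–1988.

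[4] J. Fülöp, B. Imreh and F. Friedler, On the Reformulation of Some Classes of PNS-Problems as Set Covering Problems, *Acta Cybernetica*, **13**(3), 1998, 329–337.

[5] R. S. Garfinkel and G. L. Nemhauser, *Integer Programming*, Wiley, New York, 1972.

[6] B. Imreh, J. Fülöp and F. Friedler, A Note on the Equivalence of the Set Covering and Process Network Synthesis Problems, *Acta Cybernetica*, **14**(3), 2000, 497–502.

[7] T. Janhunen, Representing Normal Programs with Clauses, in: *Proceedings of ECAI 2004*, IOS Press, 2004.

[8] C. E. Miller, A. W. Tucker and R. A. Zemlin, Integer Programming Formulation of Traveling Salesman Problems, *Journal of the ACM*, **7**, 1960, 326–329.

[9] M. F. Rankooh and J. Rintanen, Propositional Encodings of Acyclicity and Reachability by Using Vertex Elimination, arXiv:2105.12908, 2021.

[10] *On Transforming the Satisfiability and Maximum Satisfiability Problems into Set Covering Problems*, GERAD Report G-90-14, Montréal, 1990.
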